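# One Parameter per Context Window: The Memorization Capacity of Transformers on Running Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can memorize the labels of $N$ sequences of length $n$ with $\tilde O(\sqrt N)$ parameters, and this order is optimal for arbitrary labels. In language modeling, however, the sequences are overlapping windows of a text, and each label is part of the next window. We show that $(1+o(1))N/n+O(\log^6N)$ parameters memorize all $N$ windows of any text. For $\sqrt{N\log N}\ll n\ll N/\log^6N$, this is optimal including the leading constant. More precisely, on text from any stationary ergodic source with Bayes error $e^*$, the least training error achievable with $\alpha N/n$ parameters converges to $\max(1-\alpha,0)\,e^*$. The lower bound covers hardmax Transformers with arbitrary real weights and softmax Transformers with weights up to $2^{N^2}$. Each parameter therefore accounts for one context window of text, whatever the vocabulary size and however small the positive entropy of the source.

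## 1 Introduction

Transformers (Vaswani et al., 2017) are the standard architecture for language models, and their ability to reproduce training data has prompted a theory of their **memorization capacity**. This theory asks how small a model can be while still fitting a given amount of data.

Kajitsuka and Sato (2025) answered the question for $N$ separated sequences of length $n$ with one label each, which they call the next-token prediction setting. They proved that $\tilde O(\sqrt N)$ parameters suffice and that $\Omega(\sqrt N)$ are necessary. In particular, the input length hardly matters.

Their lower bound fixes the inputs and varies the labels freely. This cannot be done when a model is trained on a text, because the label of one window is a token of the next $n$ windows. A text of length $N+n$ still contains $N$ free labels, so the overlap does not reduce the information to be stored. It may nevertheless change the cost of retrieving that information, and retrieval is what forces the square root.

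This paper shows that the overlap changes the answer. Every text can be memorized with about $N/n$ parameters and polylogarithmic depth. For $n=N^{0.9}$, for example, the number of parameters falls from $N^{0.5}$ to $N^{0.1}$. Feed-forward ReLU networks without parameter sharing still need $\Omega(\sqrt N)$.

We also prove a matching lower bound for typical text from every stationary ergodic source of positive entropy. For long contexts it gives the exact leading constant, and the whole curve of training error against model size. For general context length and depth $L$, the number of parameters required is $\tilde\Theta(N/(n+L))$.

## 2 Related Work

### Memorization capacity

ReLU networks need $\Omega(\sqrt N)$ parameters to shatter $N$ points (Goldberg and Jerrum, 1995). Vardi et al. (2022) matched this up to logarithms on separated data, using the bit extraction technique of Bartlett et al. (1998). They also traded parameters against depth, and Yang and Yang (2026) give refined trade-offs in width and depth.

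For Transformers, Kim et al. (2023) and Kajitsuka and Sato (2025) treat arbitrary discrete labels. Madden et al. (2024) treat arbitrary next-token distributions. To our knowledge, the $\tilde O(\sqrt N)$ bound of Kajitsuka and Sato is the best previous bound for windows of a text. The closest earlier study of such windows that we know of is by Schröder et al. (1996), who found that overlap slightly lowers the capacity of a perceptron.

**Table 1.** Parameters needed for next-token memorization with vocabulary size $\omega$. The last row assumes $\sqrt{N\log N}\ll n\ll N/\log^6N$.

| Paper | Targets | Depth used | Upper bound | Lower bound |
|---|---|---|---|---|
| Madden et al. (2024) | arbitrary distributions | $1$ | $O(\omega N)$ | $\Omega(\omega N)$ |
| Kajitsuka and Sato (2025) | arbitrary labels | $\tilde O(\sqrt N)$ | $\tilde O(\sqrt N)$ | $\Omega(\sqrt N)$ |
| **This paper** | next tokens of a text | $O(\log^5N)$ | $(1+o(1))N/n$ | $(1-o(1))N/n$ |

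### Expressivity of Transformers

Yang et al. (2026) show that hard-attention Transformers with $W$ parameters and depth $L$ have VC dimension $O(WL\log(nW))$, and that this is nearly tight. Dooley et al. (2026) prove a bound of $O(n^4)$ for a fixed softmax architecture with unrestricted weights. Meyer et al. (2026) study which sequences a fixed Transformer can be prompted to generate.

VC bounds transfer to overlapping windows by the blocking method (Yu, 1994). For independent tokens, this shows that memorization requires $WLn=\tilde\Omega(N)$. Our lower bound replaces the product $Ln$ by the sum $L+n$. The earlier techniques used in our proofs are credited where they appear.

## 3 Preliminaries

### 3.1 Notation

We write $[a]=\{1,\dots,a\}$ and $\sigma(t)=\max(t,0)$. The logarithm $\log$ is to base 2, and $\|\cdot\|$ is the largest absolute value of an entry. Limits are taken as $N\to\infty$, and $a\ll b$ means $a=o(b)$. A tilde hides powers of $\log N$. "With high probability" means with probability tending to one.

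### 3.2 Transformer block

We use the architecture of Kajitsuka and Sato (2025). A block acts on $Z\in\mathbb R^{m\times n}$ by a self-attention layer
$$Z\mapsto Z+\sum_{h=1}^H W^{(O)}_hW^{(V)}_hZ\;\operatorname{softmax}\big[(W^{(K)}_hZ)^\top W^{(Q)}_hZ\big]$$
with head size $s$, followed by a token-wise feed-forward layer
$$z\mapsto z+W^{(2)}\sigma(W^{(1)}z+b^{(1)})+b^{(2)}$$
with $q$ hidden units. The softmax is taken in each column. The **hardmax** variant instead averages over the tokens of maximal score. All our results hold with or without a causal mask.

A Transformer of depth $L$ consists of a token-wise linear input map, $L$ blocks, and a token-wise linear map to $\mathbb R$. We count every matrix and bias entry as a parameter, including zeros. A block thus has $4msH+2mq+m+q$ parameters.

### 3.3 Bit complexity

The bit complexity of a network is the largest number of bits in one of its parameters. Our lower bounds do not restrict precision. They apply to every **admissible** Transformer, meaning one that uses either hardmax with arbitrary real weights, or softmax with real weights of absolute value at most $2^{N^2}$.

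## 4 Memorization Capacity on Running Text

Section 4.1 defines the problem, Section 4.2 states the two bounds, and Section 4.3 combines them. Full proofs are in the appendices.

### 4.1 Problem setting

A **text** is a string $x\in[\omega]^T$, where $T=N+n$. For $t\in[N]$, the **window** $w_t=x_t\cdots x_{t+n-1}$ has the label $x_{t+n}$.

A window $w$ is given to the network as the matrix whose $k$-th column is $(w(k),k)^\top$. These inputs are token-wise $(\omega+n,1)$-separated in the sense of Kajitsuka and Sato. We write $\mathcal N(w)$ for the output at the last token, and define the training error by
$$\operatorname{err}(\mathcal N)=\frac1N\,\big|\{t\in[N]:|\mathcal N(w_t)-x_{t+n}|>1/4\}\big|.$$
The same definition applies to a **predictor**, by which we mean any map $[\omega]^n\to[\omega]$.

Let $y(w)$ be a most frequent label of the window $w$. No model has smaller error than $y$, and we say that $\mathcal N$ **memorizes** the text if $\operatorname{err}(\mathcal N)=\operatorname{err}(y)$. If equal windows have equal labels, this means zero error. In every case $\operatorname{err}(y)=O(\log N/n)$ for $n\le N$, by Lemma B.1.

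The upper bound holds for every text. The lower bound holds for typical texts under the following assumption.

**Assumption 4.1.** The text is the segment $x_1\cdots x_T$ of a fixed stationary ergodic process $(x_p)_{p\in\mathbb Z}$ on $[\omega]$, and $\log N\ll n\ll N$.

The **Bayes error** of the process is
$$e^*=\mathbb E\big[1-\max_a\mathbb P(x_0=a\mid x_{-1},x_{-2},\dots)\big].$$
It is positive exactly when the entropy rate is positive.

### 4.2 Next-token prediction on a text

#### 4.2.1 Upper bound

**Theorem 4.1 (Upper bound).** *Let $N\ge4$ and $n,\omega\le N$. For every text there is a Transformer $\mathcal N$ of depth $O(\log^5N)$, with at most*
$$\Big(1+O\Big(\frac1{\log N}\Big)\Big)\frac Nn+O(\log^6N)$$
*parameters, such that $\mathcal N(w_t)=y(w_t)$ for all $t\in[N]$. It can use either softmax or hardmax. The softmax version has bit complexity $\tilde O(n)$.*

**Remark 4.1 (Bit counts).** The model has $\tilde O(N)$ bits in total, which is optimal up to logarithms. As in the square-root constructions, a small number of parameters requires high precision. The theorem concerns expressivity and makes no claim about training.

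**Remark 4.2 (Documents).** Take $D$ documents of length $n$, put $n$ padding symbols before each, and concatenate them. Theorem 4.1 gives a model with $O(D+\log^6(nD))$ parameters that completes each document from any prefix identifying it. Treating the same task as sequence-to-sequence memorization with arbitrary labels costs $\tilde O(\sqrt{nD})$.

#### 4.2.2 Proof outline of Theorem 4.1

We cut the text into passages of length $\lambda=(1-o(1))n$ and store each passage as the digits of one parameter. Storing strings in weights goes back at least to Siegelmann and Sontag (1994). Ordinarily, reaching a distant digit takes many layers, because the earlier digits must be removed first.

Here **the earlier digits are the last symbols of the input**. The network computes their value from the window, subtracts it, and reads the leading digit of the remainder. This is one step of arithmetic decoding (Rissanen and Langdon, 1979), with the context serving as the decoder's history.

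Two further ideas are needed.

1. The network must locate its window in a text that may contain long repeats. An entropy bound shows that only $O(N\log N/n)$ symbols differ from the most frequent continuation of the preceding $\lambda$ symbols. Indexing these positions and a regular grid is enough. The index entries are short, so together they fit into $O(N/(n\log N))$ parameters.
2. The constant 1 requires almost every parameter to hold a passage. We give a lookup table that uses both matrices of a feed-forward layer as storage.

#### 4.2.3 Lower bound

**Theorem 4.2 (Lower bound).** *Under Assumption 4.1, fix $\alpha\in[0,1]$ and $\varepsilon>0$. Suppose that $W\le\alpha N/n$ and $WL\log N\ll N$. With high probability, every admissible Transformer with at most $W$ parameters and depth at most $L$ satisfies*
$$\operatorname{err}(\mathcal N)\ge(1-\alpha)e^*-\varepsilon.$$

Both the architecture and the weights may depend on the text.

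The proof has two parts. For a class $\mathcal F$ of predictors, let $\Pi_{\mathcal F}(M)$ be the largest number of restrictions of $\mathcal F$ to a set of at most $M$ windows. Layer-by-layer counting gives an exponent of order $WL$ on $M$. The first part lowers this exponent to exactly $W$, with control of the prefactor.

**Lemma 4.1 (Growth function).** *Let $N\ge4$ and $n,\omega,W\le N$. There is a class $\mathcal F$ of predictors with*
$$\Pi_{\mathcal F}(M)\le N^{O(WL)}M^W\qquad(M\ge1)$$
*and the following property. For every admissible $\mathcal N$ with at most $W$ parameters and depth at most $L$, some $f\in\mathcal F$ has $f(w)=a$ whenever $a\in[\omega]$ and $|\mathcal N(w)-a|\le1/4$.*

The second part applies to any model class. It shows that this exponent, often called the VC density, limits how much text the class can fit.

**Theorem 4.3 (General classes).** *Under Assumption 4.1, fix $\alpha\in[0,1]$ and $\varepsilon>0$. Let $\mathcal F=\mathcal F_N$ satisfy $\Pi_{\mathcal F}(M)\le C_NM^{\alpha N/n}$ for all $M\ge1$, where $\log C_N\ll N$. With high probability, every $f\in\mathcal F$ has $\operatorname{err}(f)\ge(1-\alpha)e^*-\varepsilon$.*

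Theorem 4.2 follows by applying Theorem 4.3 to the class of Lemma 4.1.

Theorem 4.3 is stronger than what counting predictors gives. For fair coin tosses and $\alpha=1/2$, counting gives the rate–distortion bound of about $0.11$, whereas the theorem gives $0.25$. Its proof removes about $\alpha N/n$ intervals of length $n$ from the text and shows that $f$ cannot beat the Bayes error on the rest.

### 4.3 Training error and model size

The following corollaries are stated under Assumption 4.1. The first two hold separately for admissible softmax and hardmax Transformers.

**Corollary 4.1 (Exact law).** *Let $n\ll N/\log^6N$, and suppose that one of the following holds:*

1. *$n\gg\sqrt{N\log N}$ and the depth is unrestricted;*
2. *the depth is limited to $L$, where $\log^5N\ll L\ll n/\log N$.*

*For every fixed $\alpha>0$, the least training error with at most $\alpha N/n$ parameters converges in probability to*
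$$\max(1-\alpha,0)\,e^*.$$
*If $e^*>0$, the least number of parameters that memorizes the text is $(1+o(1))N/n$ in probability.*

Thus an asymptotically optimal use of a parameter budget is to store some passages verbatim and predict the rest statistically. Compressible text needs as many parameters as random text.

**Corollary 4.2 (Context and depth).** *Let $e^*>0$ and $\log^6N\le L\le\sqrt N$. With high probability, the least number of parameters that memorizes the text at depth at most $L$ is $\tilde\Theta(N/(n+L))$. With unrestricted depth it is $\tilde\Theta(\min(\sqrt N,N/n))$.*

The square-root law is therefore correct for text up to $n\approx\sqrt N$ and fails beyond that point. At polylogarithmic depth, longer contexts help throughout.

In the next statement, a feed-forward ReLU network is any directed acyclic network on the $n$ input symbols, with a separate parameter for each edge and bias. It need not read every symbol.

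**Corollary 4.3 (Feed-forward networks).** *Let $W\ll\sqrt N$ and $\varepsilon>0$. With high probability, every feed-forward ReLU network with at most $W$ parameters has training error at least $e^*-\varepsilon$.*

Our construction uses $O(\log N)$ attention layers, whereas that of Kajitsuka and Sato needs only a single averaging layer. We do not know whether this difference is necessary.

**Open Problem.** Let $n=N^\gamma$ with $1/2<\gamma<1$. Can every text be memorized with $\tilde O(N/n)$ parameters if tokens interact only through one averaging layer?

## 5 Conclusions

When the labels are the next tokens of a text, a Transformer of depth $L$ needs $\tilde\Theta(N/(n+L))$ parameters to memorize them. For long contexts the answer is $(1+o(1))N/n$, and below this size the least training error is linear in the number of parameters. The context helps because it supplies the digits that a network would otherwise spend its depth extracting.

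## A Computing with Transformer Blocks

In this appendix attention is hardmax, $H=1$, $s=2$, and $m=q=K+c$. Here $K\ge2$, and $c$ is a sufficiently large absolute constant. Each block has $2K^2+O(K)$ parameters, and unused layers have zero weights.

A token has $c$ scalar **registers** and a **buffer** $z\in\mathbb R^K$, which is zero between operations. Each operation uses $O(1)$ reusable scratch registers. There are finitely many inputs, so every value has a bound known in advance.

**Lemma A.1 (Arithmetic).**

1. *With $O(1)$ blocks, a register can be overwritten by any of the following: an affine function of the registers, its ReLU, the bit $\mathbf 1[a\ge a']$ for integers $a,a'$, or the product $\chi a$ of a bit $\chi$ and a number $a\ge0$.*
2. *With $O(b)$ blocks, a nonnegative integer can be divided with remainder by a fixed positive integer, provided the quotient is below $2^b$.*
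3. *With $O(b)$ blocks, one can compute $aa'$ and $\beta^aa'$, for integers $0\le a<2^b$ and $a'\ge0$ and a fixed positive integer $\beta$.*

*Proof.* The identity $a=\sigma(a)-\sigma(-a)$ cancels the skip connection. For integers, $\mathbf 1[a\ge a']=\sigma(a-a'+1)-\sigma(a-a')$. For $0\le a\le\Gamma$, we have $\chi a=\sigma(a-\Gamma(1-\chi))$. This proves part 1.

To divide by $d$, compare with $2^jd$ and subtract it when possible, for $j=b-1,\dots,0$. With $d=1$ this produces the bits of $a$ one at a time. When bit $j$ is set, add $2^ja'$ to a running sum, or multiply a running product by $\beta^{2^j}$. ∎

These costs do not depend on the size of the divisor or of $a'$.

**Lemma A.2 (Attention).** *After $O(\log N)$ preparatory blocks, each of the following takes $O(1)$ blocks and uses only integer attention scores.*

1. *Each token $k$, holding an address $a\in[k]$, copies a register of token $a$.*
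2. *Given a flag and a nonnegative integer at every token, each token copies the integer of the last flagged token visible to it. It receives $0$ if there is none.*

*Proof.* Prepare registers holding $1$ and $k^2$. For part 1, give token $j$ the standard lookup score $2aj-j^2$, which is uniquely maximal at $j=a$. For part 2, let $\chi_j$ be the flag and $v_j$ the integer. Use the score $j\chi_j$ and the value $v_j\chi_j$. ∎

In particular, we can **shift** a register by a fixed distance $d$. Token $k$ then receives the value of token $k-d$, or $0$ if $k\le d$.

**Lemma A.3 (Tables).** *A fixed table of $J$ nonnegative integers can be read at a variable address with $J/(2K^2)+O(\log(JK))$ blocks.*

*Proof.* Pad the table to $2K^2J'$ entries, where $J'=\lceil J/(2K^2)\rceil$. By division, turn the address into a triple $(l^*,a,u)\in[J']\times[2K]\times[K]$. Let $A\ge1$ bound the entries, let $d_{l,a}\in[0,A]^K$ list the entries with first two indices $(l,a)$, and put $\eta=1/(20KA)$.

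*The matrices.* Put $t_a=(\sigma(a-v+1))_{v\in[K]}$. The second difference $t_a-2t_{a-1}+t_{a-2}$ is the unit vector $\mathbf e_a$ for $a\in[K]$, and it is zero for $a\le0$. So $t_1,\dots,t_K$ form a basis, and we can define $V_l$ by
$$V_lt_a=t_a+\eta d_{l,a}\qquad(a\in[K]).$$
The entries of $V_l-I$ are at most $2\eta A$ in absolute value. Its operator norm on $\ell_\infty$ is thus at most $1/10$, and that of $V_l^{-1}-I$ is at most $1/9$. Hence the vectors
$$h_{l,a}=V_l^{-1}(\mathbf 1+\eta d_{l,K+a})\qquad(a\in[K])$$
have positive entries. Let $U_l$ be the matrix whose $a$-th column is $h_{l,a}+(v-1)_{v\in[K]}$.

*The storage blocks.* Initialize the buffer and a register $\tau$ to $(z,\tau)=(0,a)$ if $a\le K$, and to $(\mathbf e_{a-K},0)$ otherwise. By the second-difference formula this takes $O(1)$ blocks. For $l=1,\dots,J'$, one block performs
$$z\leftarrow z+V_l\,\sigma\Big(U_lz+(\tau-v+1)_{v\in[K]}-\Gamma|l-l^*|\,\mathbf 1\Big).$$
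The number $|l-l^*|$ is kept in a register, which $O(1)$ spare hidden units update for the next block. For large $\Gamma$, only block $l^*$ changes $z$. The result is
$$z=\begin{cases}t_a+\eta d_{l^*,a}&\text{if }a\le K,\\ \mathbf e_{a-K}+\mathbf 1+\eta d_{l^*,a}&\text{if }a>K.\end{cases}$$

*Selecting a coordinate.* All entries of $z$ lie in $[0,K+2]$. Put $F(u)=\sum_v\sigma(z_v+(K+2)(v-u))$. Then
$$F(u)-F(u+1)=z_u+(K+2)(K-u),$$
so $O(1)$ blocks compute $z_u$. Subtract the offset, which is $\sigma(a-u+1)$ in the first case and $1+\mathbf 1[u=a-K]$ in the second, and divide by $\eta$. Finally, $z\leftarrow z-\sigma(z)$ clears the buffer. ∎

The next lemma adapts the bucket construction of Vardi et al. (2022).

**Lemma A.4 (Dictionaries).** *Fix $E$ key–value pairs of integers in $[0,2^b)$ with distinct keys, and an integer $G\ge1$. The map that sends each key to its value, and every other integer in $[0,2^b)$ to $0$, can be computed with*
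$$O\big(E/(GK^2)+Gb+\log^2(E+K)\big)$$
*blocks.*

*Proof.* Sort the pairs by key and cut them into buckets of $G$ pairs. Fill unused slots with $(0,0)$. Give each bucket its least genuine key as a separator. Add empty buckets with separator $2^b$ until the number of buckets is a power of two.

Binary search finds the only bucket that can contain the query. Its $j$-th round reads a table of $2^{j-1}$ separators. One more table returns the bucket, packed into an integer of $2Gb$ bits. These tables have $O(E/G+1)$ entries in total.

Unpack the bucket by $2G$ divisions with $b$-bit quotients, and add up the values whose keys equal the query. Lemmas A.1 and A.3 give the cost. ∎

## B Proof of Main Results

### B.1 Upper bound

Extend the text periodically with period $T$, and put
$$\ell=\lceil n/\log N\rceil,\qquad\lambda=n-\ell+1>n(1-1/\log N)\ge n/2.$$
Let $u_p=x_{p-\lambda+1}\cdots x_p$. Let $\pi(u)$ be a most frequent value of $x_{p+1}$ among the $p\in[T]$ with $u_p=u$. Call a position $p$ **surprising** if $x_p\ne\pi(u_{p-1})$.

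The first lemma uses a standard entropy argument; compare Sharan et al. (2018).

**Lemma B.1.** *At most $(T\ln T)/\lambda$ positions in $[T]$ are surprising. In particular, $\operatorname{err}(y)=O(\log N/n)$.*

*Proof.* Choose $p\in[T]$ uniformly and put $Y_j=x_{p+j}$. This process is stationary. Writing $\mathrm H$ for entropy in nats, the chain rule gives
$$\mathrm H(Y_\lambda\mid Y_0,\dots,Y_{\lambda-1})\le\frac{\mathrm H(Y_0,\dots,Y_\lambda)}{\lambda+1}\le\frac{\ln T}{\lambda}.$$
Every distribution $(p_a)$ satisfies $1-\max_ap_a\le-\ln\max_ap_a\le-\sum_ap_a\ln p_a$. So the conditional entropy bounds the fraction of surprising positions. Finally, $y$ makes no more errors than $\pi$ applied to the last $\lambda$ symbols of the window. ∎

Call a string a **key** if it equals $u_p$ for some $p\in[T]$ that is surprising or divisible by $\ell$. Call a window **exceptional** if $y(w)$ differs from $\pi$ of its last $\lambda$ symbols. Each exceptional window has an occurrence followed by a surprising position. There are therefore $O(N\log N/n)$ keys and exceptional windows.

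Let $\operatorname{run}(p)$ be the largest $j\le\ell$ such that none of $p+1,\dots,p+j$ is surprising. For each key $u$, choose $\operatorname{ptr}(u)\in[T]$ to maximize $\operatorname{run}(p)$ subject to $u_p=u$.

**Lemma B.2 (Locating a window).** *In every window $w$ of the text, a key ends at some token $k\in\{\lambda,\dots,n\}$. Take the largest such $k$, let $u$ be its key, and put*
$$p'=\operatorname{ptr}(u)+n-k+1.$$
*If $w$ is not exceptional, then $u_{p'-1}$ consists of the last $\lambda$ symbols of $w$, and $x_{p'}=y(w)$.*

*Proof.* Choose $t$ with $w_t=w$ and $x_{t+n}=y(w)$. Tokens $\lambda,\dots,n$ occupy $\ell$ consecutive text positions, and one of these is divisible by $\ell$. This proves the first claim.

Put $p=t+k-1$ and $j=n-k+1\le\ell$. By the maximality of $k$, none of $p+1,\dots,t+n-1$ is surprising. Neither is $t+n$, because $w$ is not exceptional. Thus $\operatorname{run}(\operatorname{ptr}(u))\ge\operatorname{run}(p)\ge j$.

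The string $u$ ends at both $p$ and $\operatorname{ptr}(u)$. In both places the next $j$ symbols are obtained by iterating $\pi$, so they agree. ∎

We identify substrings by a variant of the doubling method of Karp et al. (1972).

**Lemma B.3 (Substring ids).** *For each $j\in[n]$, there is a map $\operatorname{id}_j$ that is injective on the length-$j$ substrings of the periodic text, with the following property. In $O(\log N)$ blocks, every token computes a nonnegative integer of $O(\log^2N)$ bits, and at each token $k\ge j$ this integer is $\operatorname{id}_j$ of the substring ending at $k$.*

*Proof.* Let $\operatorname{id}_1$ be the symbol itself. Given $\operatorname{id}_i$ and $1\le d\le i$, define
$$\operatorname{id}_{i+d}(v)=\operatorname{id}_i(\text{last $i$ symbols of }v)+a\cdot\operatorname{id}_i(\text{first $i$ symbols of }v).$$
The two ids on the right determine a substring $v$. Each pair of distinct substrings therefore rules out at most one value of $a$. There are at most $T$ substrings of each length, so some $a\in[T^2]$ gives an injective map.

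Each step uses one shift and adds $O(\log N)$ bits. Length $j$ is reached in $\lceil\log j\rceil$ steps. ∎

We prove a version of Theorem 4.1 that also allows partial storage.

**Theorem B.1.** *In the setting of Theorem 4.1, let $\alpha\in(0,1]$. Let $g$ be a predictor that depends only on the last $r\le n$ symbols, where $\omega^r\le N/n$. There is a Transformer with the same depth and bit complexity bounds, and with at most*
$$\big(\alpha+O(1/\log N)\big)N/n+O(\log^6N)$$
*parameters, such that $\operatorname{err}(\mathcal N)\le\operatorname{err}(y)+(1-\alpha)\operatorname{err}(g)$. If $\alpha=1$, then $\mathcal N(w_t)=y(w_t)$ for all $t$.*

Theorem 4.1 is the case $\alpha=1$ with $g$ constant.

*Proof.* We first construct a hardmax network.

**Stored passages.** Put $\beta=\omega+1$ and $J=\lfloor(T+\ell)/\lambda\rfloor+1\le N/\lambda+5$. Define
$$A_i=\sum_{j=0}^{\lambda-1}x_{i\lambda+j}\,\beta^{\lambda-1-j}\qquad(0\le i<J).$$
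For a window $w$, write the position from Lemma B.2 as $p'=i\lambda+\rho$ with $0\le\rho<\lambda$. We say that $w$ *uses* passage $i$.

We store $\lceil\alpha J\rceil$ passages whose indices are consecutive modulo $J$, starting at some $i_0$. A uniformly random $i_0$ omits each passage with probability at most $1-\alpha$. So we can fix $i_0$ such that at most $(1-\alpha)N\operatorname{err}(g)$ errors of $g$ occur at windows that use an omitted passage.

**Locating the window.** Compute $\operatorname{id}_n$, and query a dictionary that maps exceptional windows to $y(w)$. If $g$ is not constant, compute it with $\operatorname{id}_r$ and a dictionary of at most $\omega^r$ entries.

Compute $\operatorname{id}_\lambda$, and query a dictionary that maps keys to their pointers. Flag the tokens $k\ge\lambda$ that receive a nonzero answer. By Lemma A.2(2), the last token obtains $p'$.

By division, compute $i$, $\rho$, and the table address $(i-i_0)\bmod J$. Reset the address and $\rho$ to zero at all tokens but the last. Do the same at the last token if the window is exceptional or the passage is omitted. This keeps all later operations within their stated ranges at every token.

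**Reading the next symbol.** Start with $P_k=w(k)$. For $j=0,\dots,\lceil\log n\rceil-1$, add $\beta^{2^j}$ times the shift of $P$ by $2^j$. This gives
$$P_k=\sum_{j\le k}w(j)\beta^{k-j}.$$
Each token $k$ fetches $P_{k-\rho}$ and computes $S=P_k-\beta^\rho P_{k-\rho}$. At the last token, the base-$\beta$ digits of $S$ are the last $\rho$ symbols of the window.

Read the passage by Lemma A.3. Suppose that the window is not exceptional and its passage is stored. By Lemma B.2, the first $\rho$ digits of $A_i$ are those of $S$, and the next digit is $y(w)$. Hence
$$y(w)=\left\lfloor\frac{\beta^\rho A_i-\beta^\lambda S}{\beta^{\lambda-1}}\right\rfloor.$$
Since $\rho<N$ and the quotient is at most $\omega$, Lemma A.1 evaluates this in $O(\log N)$ blocks.

The network outputs the dictionary value for an exceptional window. Otherwise it outputs this digit if the passage is stored, and $g(w)$ if it is omitted. The claims about the output and the error follow.

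**Model complexity.** The dictionaries have $E=O(N\log N/n)$ entries of $b=O(\log^2N)$ bits. Take
$$G=\lceil\log^2N\rceil,\qquad K=\Big\lceil\log N+\sqrt{N/(n\log^5N)}\Big\rceil.$$
The total depth is
$$L\le\frac{\alpha J}{2K^2}+O\Big(\frac{N}{nK^2\log N}+\log^4N\Big)=O(\log^5N).$$
Each block has $2K^2(1+O(1/\log N))$ parameters. Moreover,
$$J\le\Big(1+\frac2{\log N}\Big)\frac Nn+5,\qquad K^2\log^4N=O\Big(\frac N{n\log N}+\log^6N\Big).$$
Multiplying gives the stated count. All weights are bounded by some $B_0=2^{\tilde O(n)}$, which we take to bound the inputs and the number of parameters as well.

**Passing to softmax.** Multiply all query matrices by $\xi\ge1$. The original scores are integers. So at the states of the hardmax network, each softmax column is within $2ne^{-\xi}$ of the hardmax column in $\ell_1$.

Those states therefore form a perturbed trajectory of the softmax network, with error $e^{-\xi}B_0^{O(L)}$ per layer. By Lemma D.4, the two outputs differ by at most $e^{-\xi}(\xi B_0)^{O(L^2)}$. This is at most $1/8$ for some $\xi=\tilde O(n)$. By the same lemma, rounding all weights to $\tilde O(n)$ binary places changes the output by at most another $1/8$.

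Let $a$ be the resulting output plus $1/2$, and let $v\in[\omega]$ be the hardmax output. Then $a\in[v+1/4,v+3/4]$. For every integer $d$,
$$\mathbf 1[v\ge d]=\sigma(4(a-d))-\sigma(4(a-d)-1).$$
Binary division with this comparison recovers $v$ exactly in $O(\log N)$ further blocks. ∎

### B.2 Lower bound

We prove Theorem 4.3. The proof combines the halving algorithm (see Littlestone, 1988) with a ghost sample (Vapnik and Chervonenkis, 1971), which here has size exponential in $n$.

Assume that $\mathcal F$ is nonempty and $\varepsilon<1$. It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. Put
$$\kappa=\lceil(\alpha+\varepsilon)N/n\rceil,\qquad M=\lceil2^{\varepsilon^2n}\rceil,\qquad\mu=1+\log|\mathcal F|.$$
Since $|\mathcal F|\le\Pi_{\mathcal F}(\omega^n)$, we have $\mu=O(N)$. Since $n\gg\log N$, we have $\kappa\log N\ll N$. Consequently,
$$\Pi_{\mathcal F}(\kappa M)\le2^{\alpha\varepsilon^2N+o(N)},\qquad\Pi_{\mathcal F}(\kappa M)\,(\mu/M)^\kappa\le2^{-\varepsilon^3N+o(N)}.\tag{1}$$

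**Step 1: A Markov approximation.** Let $h_r$ be the entropy of $x_0$ given the previous $r$ symbols, in bits, and let $h=\lim_rh_r$. Fix $r$ with $h_r-h<\varepsilon^3/4$.

Let $\nu$ be the law under which the first $r$ symbols are uniform and later symbols follow the source's order-$r$ conditional probabilities. On contexts of probability zero, define these arbitrarily. Let $\nu_n$ be the law of the first $n$ symbols under $\nu$.

Under the source, $-\frac1T\log\nu(x_1\cdots x_T)\to h_r$ by the ergodic theorem. By Lemma D.5 and $T/N\to1$, with high probability
$$\mathbb P(x_1\cdots x_T)\le2^{\varepsilon^3N/2}\,\nu(x_1\cdots x_T).\tag{2}$$

**Step 2: Reference windows.** For $f\in\mathcal F$ and a set $S$ of windows, the *voters* are the members of $\mathcal F$ that agree with $f$ on $S$. Let $\operatorname{vote}_{f,S}(w)$ be their most frequent value at $w$, with ties broken toward the smallest symbol.

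If this vote differs from $f(w)$, adding $w$ to $S$ removes at least half of the voters. So when windows are added to $S$ one at a time, the vote is wrong at most $\mu$ times.

Given sets $G_1,\dots,G_\kappa$ and windows $v_1,\dots,v_\kappa$, put
$$S_i=G_1\cup\dots\cup G_i\cup\{v_1,\dots,v_{i-1}\}.$$
Call $(v_1,\dots,v_\kappa)$ **bad** if some $f\in\mathcal F$ has $\operatorname{vote}_{f,S_i}(v_i)\ne f(v_i)$ for every $i$.

We claim that there are sets $G_i$ of size less than $M$ for which
$$\nu_n^{\otimes\kappa}(\text{bad tuples})\le2^{-\varepsilon^3N+o(N)}.\tag{3}$$
Draw independent windows $Z_{i,j}\sim\nu_n$ for $i\in[\kappa]$ and $j\in[M]$, and independent uniform indices $j_i\in[M]$. Put $v_i=Z_{i,j_i}$ and $G_i=\{Z_{i,j}:j<j_i\}$.

Condition on all the $Z_{i,j}$. Whether $f$ witnesses badness depends only on its restriction to them, and there are at most $\Pi_{\mathcal F}(\kappa M)$ restrictions. Fix one restriction and the indices $j_1,\dots,j_{i-1}$. By the mistake bound along $Z_{i,1},\dots,Z_{i,M}$, at most $\mu$ values of $j_i$ make the $i$-th vote wrong. Thus the tuple is bad with probability at most $\Pi_{\mathcal F}(\kappa M)(\mu/M)^\kappa$.

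Without the conditioning, $(v_i)$ has law $\nu_n^{\otimes\kappa}$ and is independent of $(G_i)$. Averaging over $(G_i)$ and using (1) proves the claim. We fix such sets, which do not depend on the text.

**Step 3: The text contains no bad tuple.** Let $\mathcal B$ be the event that $(w_{t_1},\dots,w_{t_\kappa})$ is bad for some times in $[N]$ with $t_{i+1}\ge t_i+n$.

Under $\nu$, given all symbols before position $t$, the probability that $w_t=v$ is at most $\omega^r\nu_n(v)$. Indeed, the first $r$ factors of this probability are at most one, and the remaining factors are those of $\nu_n(v)$. A union bound over the times, together with (3), gives
$$\nu(\mathcal B)\le(N\omega^r)^\kappa\,2^{-\varepsilon^3N+o(N)}=2^{-\varepsilon^3N+o(N)}.$$
By (2), $\mathbb P(\mathcal B)\to0$.

**Step 4: A short record for each predictor.** Suppose that $\mathcal B$ fails, and let $f\in\mathcal F$. Scan the text from left to right, forming the sets $S_i$ with $v_i=w_{t_i}$. Here $t_i$ is the first $t\in[N]$ such that
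$$\operatorname{vote}_{f,S_i}(w_t)\ne f(w_t),$$
subject to $t\ge t_{i-1}+n$ when $i>1$. Since $\mathcal B$ fails, the scan finds fewer than $\kappa$ times.

Put $U=[N]\setminus\bigcup_i[t_i,t_i+n)$. This is a union of at most $\kappa$ intervals, and $|U|\ge(1-\alpha-\varepsilon)N$. If $t\in U$ and exactly $i$ of the selected times precede $t$, then
$$f(w_t)=\operatorname{vote}_{f,S_{i+1}}(w_t).\tag{4}$$

The **record** of $f$ consists of its restriction to $G_1\cup\dots\cup G_\kappa$, the times $t_i$, and the values $f(w_{t_i})$. It does not include the windows $w_{t_i}$. By (1), all records lie in a set that is independent of the text and has size at most
$$\Pi_{\mathcal F}(\kappa M)(N\omega+1)^\kappa\le2^{\varepsilon^2N+o(N)}.$$

**Step 5: No record beats the Bayes error.** Fix a record. It determines $U$. For $t\in U$, the right side of (4) is determined by the record and by $x_1,\dots,x_{t+n-1}$, since the earlier windows can be read from the text. This defines a prediction of $x_{t+n}$ from its past on every text. If there are no voters, we predict the symbol 1.

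Put $e_p=1-\max_a\mathbb P(x_p=a\mid x_{p-1},x_{p-2},\dots)$. Given the past, the prediction at time $t$ is wrong with probability at least $e_{t+n}$. By the Azuma–Hoeffding inequality, the number of errors on $U$ is at least
$$\sum_{t\in U}e_{t+n}-\varepsilon N,$$
except with probability $\exp(-2\varepsilon^2N)$. By a union bound, this holds for all records with high probability.

It remains to estimate the sum uniformly in $U$. The sequence $(e_p)$ is stationary and ergodic with mean $e^*$. Cut $[N]$ into full blocks of length $b=\lceil\sqrt n\rceil$ and a remainder, and put
$$\Delta=\sum_{\text{full blocks }I}\Big|\sum_{t\in I}(e_{t+n}-e^*)\Big|.$$
The mean ergodic theorem gives $\mathbb E\Delta=o(N)$. Every $U$ is a union of full blocks together with at most $2\kappa b=o(N)$ further points. So $\sum_{t\in U}e_{t+n}\ge|U|e^*-\Delta-2\kappa b$.

With high probability, every $f\in\mathcal F$ therefore satisfies
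$$\operatorname{err}(f)\ge(1-\alpha-\varepsilon)e^*-2\varepsilon\ge(1-\alpha)e^*-3\varepsilon.\qquad∎$$

### B.3 Corollaries

*Proof of Corollary 4.1.* Put $W=\alpha N/n$. In case 1 the depth is automatically at most $W$, so we may take $L=W$. In both cases $WL\log N\ll N$, and Theorem 4.2 gives the lower bound for $\alpha\le1$.

For $\alpha>1$, the upper bound follows from Theorem 4.1 and Lemma B.1. For $\alpha\le1$, apply Theorem B.1 with a fixed $\alpha'<\alpha$, taking for $g$ the Bayes predictor based on the last $r$ symbols. By the ergodic theorem, $\operatorname{err}(g)$ converges in probability to the error probability of $g$. By martingale convergence, that probability tends to $e^*$ as $r\to\infty$. Let $\alpha'\to\alpha$ and $r\to\infty$.

The last assertion follows from Theorems 4.1 and 4.2, because $\operatorname{err}(y)\to0$. ∎

*Proof of Corollary 4.2.* For the lower bounds, use Theorem 4.2 with $\alpha=1/2$. At depth $L$, take $W=N/(2n+L\log^2N)$. For unrestricted depth, take $W=L=\min(N/(2n),\sqrt N/\log N)$.

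Theorem 4.1 gives the upper bound $\tilde O(N/n)$. To obtain $\tilde O(N/L)$, as Vardi et al. (2022) do for ReLU networks, put all windows into one dictionary keyed by $\operatorname{id}_n$. Take $G=\lfloor L/\log^3N\rfloor$ and $K=\lceil\sqrt N\log^2N/L\rceil$. Lemma A.4 gives depth $O(L/\log N)$ and $\tilde O(N/L)$ parameters. The passage to softmax is as in Theorem B.1. For unrestricted depth, take $L=\sqrt N$. ∎

*Proof of Corollary 4.3.* There are $2^{O(W\log N)}$ graphs. Each reads at most $W$ positions, so its function is determined by its values on $\omega^W$ windows.

Fix one such window and one of the at most $2^W$ activation patterns. The preactivations, and the differences between the output and the half-integers in $[1,\omega]$, are then at most $W+\omega$ polynomials of degree at most $W$ in the parameters. The signs of all these polynomials determine the nearest symbol to the output on every window.

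By Lemma D.1, each graph gives $2^{O(W^2)}$ predictors. The whole class therefore has size $2^{o(N)}$. Apply Theorem 4.3 with $\alpha=0$. ∎

## C Growth Functions of Transformers

We prove Lemma 4.1. There are $O(W^5)$ architectures with at most $W$ parameters. It therefore suffices to treat one architecture, with depth $L\le W$ and parameter vector $\theta\in\mathbb R^W$.

### C.1 Hardmax

We count by subsets of $W$ inputs, as in Karpinski and Macintyre (1997). A perturbation in the style of Basu et al. (1996) handles ties and discontinuities.

Let $f_\theta(w)$ be the symbol nearest to the output, with ties broken downward. The **tests** on a window are the differences of attention scores within each column, the ReLU preactivations, and the output minus each half-integer in $[1,\omega]$. There are at most $Q=n^3W+\omega$ tests, arranged in $2L+1$ stages. Their signs form the **trace** of the window, which determines $f_\theta(w)$.

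Once the signs at earlier stages are fixed, the attention and activation patterns there are constant. Each sublayer then raises the degree of the state in $\theta$ by at most two. As in Kajitsuka and Sato (2025), block $l$ outputs polynomials of degree at most $4l+1$, and every test is a polynomial of degree at most $8L$. Applying Lemma D.1 at each stage shows that any $W$ windows have at most
$$(64eQL)^{W(2L+1)}\tag{5}$$
joint traces.

Now fix $M$ windows, and choose one parameter vector $\theta_i$ for each restriction of the class to them. Let $\mathcal P$ be the finite set of polynomials tested on these windows at any of the $\theta_i$.

For each $P\in\mathcal P$, choose $0<a_P<b_P$ smaller than every nonzero value $|P(\theta_i)|$. Call $P\pm a_P$ and $P\pm b_P$ **walls**. Two walls of the same $P$ have no common zero. The image of a polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has measure zero. So for a generic choice of these numbers, no $W+1$ walls have a common zero.

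Define a closed set $C_i\ni\theta_i$ by imposing one condition for each polynomial $P$ tested at $\theta_i$:
$$P\ge b_P,\qquad|P|\le a_P,\qquad\text{or}\qquad P\le-b_P,$$
according as $P(\theta_i)$ is positive, zero, or negative.

The sets $C_i$ are pairwise disjoint. Indeed, two representatives have different traces on some window. At the first stage where these differ, they test the same polynomial and obtain different signs.

Choose a point of $C_i$ at which the set $\mathcal Q$ of vanishing defining walls is maximal under inclusion. Then $|\mathcal Q|\le W$. Let $Z$ be the common zero set of $\mathcal Q$. By maximality, all other defining inequalities are strict on $C_i\cap Z$. So this nonempty set is both open and closed in $Z$, and $C_i$ contains a whole connected component of $Z$. Since the $C_i$ are disjoint, it suffices to count pairs consisting of a set $\mathcal Q$ and a component of its zero set.

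To specify $\mathcal Q$, give a list of $W$ of the windows, their joint trace, and for each list entry either one of its $4Q$ walls or none. The trace determines which polynomials are tested. By (5) and Lemma D.2, the number of restrictions is at most
$$M^W(64eQL)^{W(2L+1)}(4Q+1)^W(16L)^W=M^WN^{O(WL)}.\qquad∎$$

### C.2 Softmax

We approximate the output by a single rational function of $\theta$. Telgarsky (2017) used Newman's theorem in this way for ReLU networks as functions of their inputs.

Apply Lemma D.4 with $A=2^{N^2}$. Along any trajectory with error at most one per layer, all states, preactivations, and score differences are bounded by some $R=A^{O(L)}$. Hence there is $\zeta\in(0,1)$ with $\log(1/\zeta)=O(L^2\log A)$ and the following property. If each ReLU and each attention weight is computed to within $\zeta$ on this range, then the output changes by less than $1/4$. Note that $\log(R/\zeta)=N^{O(1)}$.

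By Lemma D.3, ReLU has such an approximation by a rational function of degree $N^{O(1)}$.

An attention weight has the form $1/\sum_j\exp(\delta_j)$. Here the $\delta_j$ are at most $n$ score differences, one of which is zero. Put $\tau=\ln(4n/\zeta)$ and clip each $\delta_j$ to $[-\tau,\tau]$. If some $\delta_j>\tau$, both the original and the clipped weights are at most $e^{-\tau}$. Otherwise the denominator, which is at least one, changes by at most $ne^{-\tau}$. In either case the weight changes by at most $\zeta/4$.

The clipping function is $\sigma(\delta+\tau)-\sigma(\delta-\tau)-\tau$. Approximate it on $[-R,R]$ to within $e^{-2\tau}/6$ by Lemma D.3. Compose with a Taylor polynomial of degree $O(\tau)$ that is within $e^{-\tau}/2$ of the exponential on $[-\tau-1,\tau+1]$. Each clipped exponential is now computed to within $e^{-\tau}$. The denominator changes by at most $\zeta/4$, so its reciprocal changes by at most $\zeta/3$. The total error is below $\zeta$.

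Each layer has thus been replaced by a rational map of the parameters and the previous state. Over a common denominator it has degree $N^{O(1)}$, and the denominator does not vanish on the relevant range. Composing the layers gives, for each window $w$, a quotient $P_w(\theta)/Q_w(\theta)$ of degree $N^{O(L)}$. For every admissible $\theta$, it is defined and differs from $\mathcal N(w)$ by less than $1/4$.

Let $f_\theta(w)$ be the symbol nearest to this quotient, with ties broken downward. If $|\mathcal N(w)-a|\le1/4$ for a symbol $a$, then $f_\theta(w)=a$. On $M$ windows, $f_\theta$ is determined by the signs of the at most $M\omega$ polynomials
$$\big(P_w-(a+\tfrac12)Q_w\big)Q_w,\qquad a\in[\omega-1].$$
Pad this list to $WM\omega$ polynomials. Lemma D.1 gives at most $(8eM\omega N^{O(L)})^W=M^WN^{O(WL)}$ restrictions. ∎

## D Technical Lemmas

**Lemma D.1 (Goldberg and Jerrum, 1995).** *If $M\ge W$, then $M$ polynomials of degree at most $d\ge1$ in $W$ real variables realize at most $(8eMd/W)^W$ sign vectors in $\{-1,0,1\}^M$.*

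**Lemma D.2 (Milnor, 1964).** *The common zero set in $\mathbb R^W$ of polynomials of degree at most $d\ge1$ has at most $d(2d-1)^{W-1}$ connected components.*

**Lemma D.3 (Newman, 1964).** *For every $d\ge5$, there is a rational function of degree at most $d$, without real poles, that is within $3e^{-\sqrt d}$ of $|t|$ on $[-1,1]$.*

By rescaling, ReLU can be approximated on $[-R,R]$ to within $\zeta\le R/2$ with degree $O(\log^2(R/\zeta))$.

**Lemma D.4 (Perturbation).** *Consider a softmax Transformer of depth $L$ with layers $\Phi_1,\dots,\Phi_{2L+2}$ and states $Z_j$. Let $A\ge2$ bound the number of parameters and the absolute values of the weights and inputs. Suppose that $\tilde Z_0=Z_0$ and $\|\tilde Z_j-\Phi_j(\tilde Z_{j-1})\|\le\eta\le1$ for all $j\le j_0$. Then, for $j\le j_0$,*
$$\|\tilde Z_j\|\le A^{O(L)},\qquad\|\tilde Z_j-Z_j\|\le\eta A^{O(L^2)}.$$
*Changing each weight by at most $\eta$ also changes the output by at most $\eta A^{O(L^2)}$.*

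*Proof.* Softmax columns are probability vectors. For weights bounded by $2A$, each layer therefore satisfies $\|\Phi(Z)\|\le A^{O(1)}(1+\|Z\|)$. By induction, all the states in question are bounded by some $R=A^{O(L)}$.

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. So on $\|Z\|\le R$, each layer is $A^{O(1)}R^3$-Lipschitz jointly in its state and its weights. Iterating over the $2L+2$ layers gives both error bounds. ∎

**Lemma D.5 (Shannon–McMillan–Breiman; see Cover and Thomas, 2006).** *For a stationary ergodic process on a finite alphabet with entropy rate $h$, we have $-\frac1T\log\mathbb P(x_1\cdots x_T)\to h$ almost surely.*
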